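# Lower and Upper Bounds on the Approximability of Ordered Weighted Averaging for Every Non-Increasing Weight Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered weighted averaging (OWA) evaluates a solution by a weighted sum of its sorted costs or regrets under $K$ scenarios. For non-increasing weights $w$, Baak, Goerigk, Kasperski and Zieliński left a wide gap between the positive and negative approximation results, in particular for $w_1=\Theta(1/\sqrt K)$. This paper defines an explicit index $\kappa(w)$. We give randomized quasi-polynomial $O(\kappa(w))$-approximation algorithms for shortest path and assignment (costs or regrets) and for Steiner tree (costs). If 3SAT on $m$ clauses requires randomized time $2^{m^{\Omega(1)}}$, this ratio is optimal in quasi-polynomial time up to a constant factor, provided that $\kappa(w)$ exceeds a constant multiple of $(\log\log K)^5$. The proviso holds for all weights with $w_1\ge K^{-1+\epsilon}$. A second index plays the same role for costs over matroid bases, where the algorithm is polynomial.

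## 1 Introduction

When the costs of a combinatorial problem are described by $K$ scenarios, every solution has $K$ possible outcomes, and a criterion is needed to compare them. The OWA criterion [15] sorts the outcomes and applies a weight vector $w$. Non-increasing weights model risk aversion. They cover the maximum, the average and the Conditional Value at Risk.

For such weights, every polynomially solvable problem is approximable within $w_1K$ [10]. Baak, Goerigk, Kasperski and Zieliński [2] extended the criterion to regrets. For costs, they stated the ratio $O(\min\{w_1K,\sqrt K,(\log K)/w_1\})$ for matroidal problems, shortest path and Steiner tree. For several network problems they excluded a constant ratio when $w_1\ge1/\log^{1-\epsilon}K$, unless NP has quasi-polynomial algorithms. They asked about the remaining gap, singling out $w_1=\Theta(1/\sqrt K)$.

Their upper bounds use the $p$-norm algorithms of [4]. Makarychev, Ovsiankin and Tani [12] showed that the guarantee claimed there for paths is incorrect. Polylogarithmic ratios in quasi-polynomial time are known for min-max paths [11], for paths under integer $p$-norms [12], and for min-max matchings [3]. Non-integer $p$ is studied in [14].

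The closest negative results are due to Carlson, Makarychev and Mosenzon [5]. If NP has no subexponential algorithms, they show that min-max shortest path is hard within $\Omega(\log^2n/(\log\log n)^4)$, and they obtain nearly tight bounds for integer $p$-norms. For matroids, the maximum is approximable within $O(\log K/\log\log K)$ [7], and $p$-norms are approximable within the corresponding norm of a Poisson variable [13].

In this paper we treat all non-increasing weight vectors. We define an index $\kappa(w)$ for network problems and an index $\mu(w)$ for matroids. Under a hypothesis weaker than the randomized Exponential Time Hypothesis, each index is the best quasi-polynomial ratio up to a constant factor, with a possible exception when it is $O((\log\log K)^5)$. This has the following consequences.

- For every weight family with $w_1=\Theta(1/\sqrt K)$, the gap closes for shortest path and assignment (costs or regrets) and for Steiner tree (costs). The answer is not a function of $w_1$: both $\Theta(\sqrt{\log K/\log\log K})$ and $\Theta(\log^2K/\log\log K)$ occur.
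- For the min-max criterion, the lower bound of [5] improves to the tight $\Omega(\log^2K/\log\log K)$.
- Assuming only $\mathrm P\ne\mathrm{NP}$, these problems have no constant ratio for any weight family with $w_1\ge K^{-1+\epsilon}$.

The reduction uses recursively composed series-parallel graphs, as in [9] and [5]. The idea that a cost $z$ grows by about $\sqrt z$ per level is taken from [5]. The new step is to test the copies of a gadget with hashed, nearly independent signs. The basic PCP theorem then suffices, and one instance controls the whole tail of the cost vector. The algorithms round a relaxation on a tree, as in [3, 11]. Their new feature is that a group of $k$ scenarios is affected by only about $\log k/\log\log K$ levels of the tree.

Section 2 collects the tools, and Section 3 defines the problem and the indices. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 evaluates them for particular weights, and Section 7 lists what remains open.

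## 2 Preliminaries

Logarithms are binary. We write $[K]=\{1,\dots,K\}$, $a^+=\max\{a,0\}$ and $\log^+x=(\log x)^+$. Throughout, $K\ge4$, $w_1\ge\dots\ge w_K\ge w_{K+1}=0$ and $\sum_iw_i=1$.

For $v\in\mathbb R_+^K$ with sorted components $v_{(1)}\ge\dots\ge v_{(K)}$, let
$$\mathrm{OWA}_w(v)=\sum_{i\in[K]}w_iv_{(i)},\qquad S_l(v)=v_{(1)}+\dots+v_{(l)}.$$
The function $\mathrm{OWA}_w$ is monotone and subadditive. Let $W(k)=w_1+\dots+w_k$, interpolated linearly on $[0,K]$. This function is concave and non-decreasing, and $t/K\le W(t)\le w_1t$.

**Proposition 1.** *For $v\in\mathbb R_+^K$, $l\in[K]$, $x\in[0,K]$ and $t\ge0$,*
$$\mathrm{OWA}_w(v)=\int_0^\infty W(|\{i:v_i>s\}|)\,ds,\tag{1}$$
$$\mathrm{OWA}_w(v)=\sum_l(w_l-w_{l+1})S_l(v),\qquad W(x)=\sum_l(w_l-w_{l+1})\min\{l,x\},\tag{2}$$
$$S_l(v)\ge\min\Big\{lt,\ \sum_i(v_i-t)^+\Big\}.\tag{3}$$

*Proof.* In (1), the weight $w_i$ is counted exactly when $s<v_{(i)}$. The identities (2) follow by summation by parts. For (3), either $v_{(l)}>t$, or all components above $t$ are among the $l$ largest. ∎

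We use three known results.

**Theorem 1** (PCP theorem [1]). *There is $\eta>0$ such that the following problem is NP-hard. Given a formula in which every clause has three distinct variables, distinguish a satisfiable formula (yes-instance) from one in which every assignment falsifies at least a fraction $3\eta$ of the clauses (no-instance).*

**Theorem 2** ([8], in the form of [5, Theorem 2.2]). *Given a 3SAT formula of size $m$ and $r\ge2$, one can construct in time $m^{O(\log r)}$ an $r$-partite hypergraph whose hyperedges have one vertex in each part. It comes with $r^{O(1)}$ labels and colors and, for each hyperedge and each of its vertices, a map from labels to colors.*

*If the formula is satisfiable, some labeling of the vertices gives $r$ equal colors in every hyperedge. Otherwise, every labeling gives $r$ distinct colors in at least half of the hyperedges.*

**Theorem 3** ([7]). *Given a point $x$ in a matroid base polytope, one can sample in polynomial time a base $B$ such that $\Pr[e\in B]=x_e$ for each element $e$, and $\Pr[S\subseteq B]\le\prod_{e\in S}x_e$ for each set $S$.*

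## 3 Problem formulation

Let $\mathcal P$ be a problem with feasible set $\mathcal X\subseteq\{0,1\}^n$. We are given a scenario matrix $C\in\mathbb Q_+^{K\times n}$ and a vector $b\ge0$ such that $Cx\ge b$ for all $x\in\mathcal X$. Following [2], we consider
$$\text{OWA }\mathcal P:\qquad\min_{x\in\mathcal X}\mathrm{OWA}_w(Cx-b).$$
Costs correspond to $b=0$, and regrets to the vector $b$ of optimal values under the scenarios. The input length is denoted by $N$. The ratio of a randomized algorithm is measured in expectation.

Put $L=\lceil\log K\rceil$. For a *scale* $k\in[K]$, let $d_k$ be the least positive integer with $L^{d_k}\ge k$, and define
$$\kappa_k=\frac{d_k}{W(k)}\sum_{j\ge0}W\Big(\frac{k}{2^jd_k}\Big),\qquad\mu_k=\frac1{W(k)}\sum_{j\ge1}W\Big(\frac k{j^j}\Big).$$
The two indices are
$$\kappa(w)=\max_k\kappa_k,\qquad\mu(w)=\max_k\mu_k.$$
The denominator $W(k)$ is the value of a solution that costs 1 under $k$ scenarios and 0 under the others. The numerator of $\kappa_k$ describes about the same total cost, concentrated on $k/d_k$ scenarios with an exponential tail.

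Call $k$ *large* if $\log k\ge(\log L)^3$. Let $\kappa^*(w)$ and $\mu^*(w)$ be the maxima over large scales, or 1 if there are none. For $x>0$ we have
$$\sum_{j\ge0}\min\{1,x2^{-j}\}\le\min\{2x,\,3+\log^+x\}.\tag{4}$$
Since $W(t)\le W(k)\min\{1,t\}$ for $t\le k$, this gives $\kappa_k\le d_k(3+\log k)$ and $\mu_k\le3+\log k$. Hence
$$\kappa\le\max\{\kappa^*,O((\log\log K)^5)\},\qquad\mu\le\max\{\mu^*,O((\log\log K)^3)\}.\tag{5}$$

A *weight family* specifies a non-increasing weight vector for every $K$, computable in time polynomial in $K$. For a given family, a problem is *hard within* $\Omega(f)$ if for every $c\ge1$ there is $\varepsilon>0$ such that no randomized algorithm with running time $2^{\log^cN}$ has ratio $\varepsilon f$ for all sufficiently large $K$. Such statements use the following hypothesis.

**(H)** *For some $\alpha>0$, 3SAT on $m$ clauses has no bounded-error randomized algorithm with running time $2^{O(m^\alpha)}$.*

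## 4 Hardness results

### 4.1 Paths with concentrated costs

The lower bounds for network problems rest on the following instances.

**Proposition 2.** *There is an integer constant $A$ with the following property. Given a formula from Theorem 1 with $m\ge A$ clauses and an integer $1\le d\le m$, one can construct in time $m^{Ad}$ a series-parallel network with at most $m^{Ad}$ scenarios and costs in $\{0,1\}$, such that:*

1. *Every scenario has a path of cost 0.*
2. *For a yes-instance, some path costs 1 under every scenario.*
3. *For a no-instance, the cost $Z$ of any path under a uniformly random scenario satisfies*
$$\mathbb E\,(Z-\Lambda d/A)^+\ge2^{-A\Lambda}\tag{6}$$
*for $1\le\Lambda\le d/32$. If $d\ge\log m$, then (6) holds for $1\le\Lambda\le d\log m$.*

We first describe the construction.

**Tests.** Truth values are $\pm1$. Each clause forms a *group* whose *options* are its seven satisfying assignments. Each variable forms a group whose options are its two values. Let $O$ be the set of all options, so $|O|\le13m$. A *selection* takes one option from each group.

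An *incidence* $e$ is a clause together with one of its variables $x$. For $\tau=\pm1$, the *test* $(e,\tau)$ *hits* the options of this clause that give $x$ the value $\tau$. It also hits the option $x=-\tau$ of the variable.

A selection contains exactly $1+\tau\chi(e)$ hit options. Here $\chi(e)\in\{0,\pm1\}$ is half the difference between the values given to $x$ by the clause option and by the variable option. For a yes-instance, some selection has $\chi\equiv0$. For a no-instance, every selection has $\chi(e)\ne0$ for at least a fraction $\eta$ of the incidences.

**The network.** Let $G_0$ be a single arc. To obtain $G_j$, take one copy of $G_{j-1}$ per option, join the copies of each group in parallel, and join the groups in series. We use $G_{2d}$, whose arcs are the words in $O^{2d}$.

A *prefix* of a source-to-sink path is a prefix of one of its arcs. For each prefix $\nu$ shorter than $2d$, the options $o$ such that $\nu o$ is a prefix form a selection. We denote its function $\chi$ by $\chi_\nu$. Any choice of these selections defines a path.

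**The scenarios.** Let $\lambda$ and $q$ be the least powers of two with $\lambda\ge\log m$ and $q\ge8m^7$. Embed $O$ in the field $\mathbb F_q$. Fix a map $\psi:\mathbb F_q\to\{\pm1\}\times[\lambda]$ with fibers of equal size.

A *seed* consists of an incidence $e$, an element $\xi\in\mathbb F_q$, a polynomial $p$ of degree at most 3 over $\mathbb F_q$, and a vector $\rho\in\{\pm1\}^\lambda$. For a word $\nu=o_1\dots o_j$, put
$$f(\nu)=\sum_io_i\xi^i,\qquad(\mathrm{sg}(\nu),\mathrm{bin}(\nu))=\psi(p(f(\nu))).$$
The seed assigns to $\nu$ the test $(e,\mathrm{sg}(\nu)\rho_{\mathrm{bin}(\nu)})$.

A scenario is a sequence of $2d$ seeds. A word $o_1\dots o_j$ is *alive* if, for every $i\le j$, the option $o_i$ is hit by the test that the $i$-th seed assigns to $o_1\dots o_{i-1}$. Alive arcs cost 1 and the other arcs cost 0. There are $m^{O(1)}$ seeds, so the instance has size $m^{O(d)}$.

Fix a path and choose the seeds independently and uniformly. Let $Z_j$ count the alive prefixes of length $j$. Then $Z_0=1$, the cost of the path is $Z_{2d}$, and
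$$Z_{j+1}-Z_j=\sum_\nu\chi_\nu(e)\,\mathrm{sg}(\nu)\,\rho_{\mathrm{bin}(\nu)}.\tag{7}$$
The sum runs over the alive prefixes of length $j$ and uses seed $j+1$.

Replacing $\rho$ by $-\rho$ shows that $(Z_j)$ is a martingale. Thus $u_j(t)=\mathbb E(Z_j-t)^+$ is non-decreasing in $j$ and non-increasing in $t$, and $u_j(0)=1$. Put $\sigma=\eta/6$.

**Proposition 3.** *Consider a no-instance. Let $h\le\lambda$ be a power of two, let $0\le s\le t\le m^3$ and $s\le\sigma\sqrt{ht}$, and assume that $h=1$ or $t\ge2h$. Then, for $j<2d$ and independent uniform signs $\delta_1,\dots,\delta_h$,*
$$u_{j+1}(t)\ge\mathbb E\,u_j\Big(t-\frac sh\sum_i\delta_i\Big).$$

*Proof.* Condition on the first $j$ seeds. Write $z=Z_j$, and let $\Delta$ be the sum (7). It suffices to show that
$$\mathbb E(z+\Delta-t)^+\ge\mathbb E\Big(z+\frac sh\sum_i\delta_i-t\Big)^+.$$
If $|z-t|\ge s$, the right-hand side equals $(z-t)^+$, and Jensen's inequality applies.

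Otherwise $1\le z\le2m^3$, and we claim that $z\ge\max\{h,t/2\}$. Indeed, if $t\ge2h$, then $s\le t/2$. If $t<2h$, then $h=1$ and $z\ge1>t/2$.

Divide $[\lambda]$ into $h$ equal blocks. Let $\Delta_i$ be the part of (7) for which $\mathrm{bin}(\nu)$ lies in block $i$. Negating $\rho$ on this block negates $\Delta_i$ and preserves the other parts. Hence $\Delta$ has the distribution of $\sum_i\delta_i|\Delta_i|$. By Jensen's inequality,
$$\mathbb E(z+\Delta-t)^+\ge\mathbb E\Big(z+\sum_i\delta_i\,\mathbb E|\Delta_i|-t\Big)^+.$$
The right-hand side is even and convex in each coefficient $\mathbb E|\Delta_i|$. It is therefore enough to prove that $\mathbb E|\Delta_i|\ge s/h$.

Two distinct words of length $j$ have the same value of $f$ with probability at most $2m/q$. There are at most $2m^6$ pairs of alive prefixes. So $f$ is injective on them with probability at least $1/2$.

Fix such a $\xi$, and fix $e$ and $\rho$. Let $z_e$ count the alive prefixes with $\chi_\nu(e)\ne0$, and put $\zeta=z_e/h$. Over the choice of $p$, the variable $\Delta_i$ is a sum of $z_e$ four-wise independent symmetric variables. Each takes values in $\{0,\pm1\}$ and has second moment $1/h$. Thus $\mathbb E\Delta_i^2=\zeta$ and $\mathbb E\Delta_i^4\le\zeta+3\zeta^2$. Hölder's inequality and $z\ge h$ give
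$$\mathbb E_p|\Delta_i|\ge\frac{\zeta}{\sqrt{1+3\zeta}}\ge\frac{z_e}{2\sqrt{hz}}.$$
The average of $z_e$ over $e$ is at least $\eta z$. Therefore
$$\mathbb E|\Delta_i|\ge\frac\eta4\sqrt{z/h}\ge\sigma\sqrt{t/h}\ge\frac sh.\qquad∎$$

*Proof of Proposition 2.* Every test misses some option in each group. So every scenario has a path with $Z_1=0$, which proves the first assertion. The second follows from (7) by using a selection with $\chi\equiv0$ everywhere.

For the third assertion, put $t_i=\sigma^2i^2/4$. Note that $t_{i+1}-t_i\le\sigma\sqrt{t_{i+1}}$.

*Case 1: $1\le\Lambda\le d/32$.* Let
$$M=\big\lfloor\sqrt{d/(2\Lambda)}\big\rfloor\ge4,\qquad I=\lfloor\Lambda M/4\rfloor.$$
Then $M^2\ge d/(8\Lambda)$ and $I\ge\Lambda M/8$. Consequently $\sigma^2\Lambda d/2048\le t_I\le d^2$.

Set $u_j\equiv1$ for $j>2d$. The inequality of Proposition 3 then holds for all $j\ge0$. Let $J$ be a random integer with $\Pr[J\ge j]=(1+M^{-2})^{-j}$ for $j\ge0$, and put $U(t)=\mathbb E\,u_J(t)$. The function $U$ is non-increasing, $U(0)=1$, and $\mathbb E\,u_{J+1}(t)\le(1+M^{-2})U(t)$. Whenever Proposition 3 applies with $h=1$, we get
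$$U(t-s)-2U(t)+U(t+s)\le2U(t)/M^2.\tag{8}$$

Fix $i<I$. Put $s=t_{i+1}-t_i$ and $U_r=U(t_i+rs)$. Inequality (8) applies at $t_i+rs$ for $1\le r<M$, because these points lie between $t_{i+1}$ and $Mt_I\le m^3$. Hence, for $0\le r<M$,
$$U_r-U_{r+1}\ge U_0-U_1-2rU_0/M^2.$$
Summing over $r$ gives $U_0\ge M(U_0-U_1)-U_0$. That is,
$$U(t_{i+1})\ge(1-2/M)\,U(t_i)\ge e^{-4/M}U(t_i).$$
Thus $U(t_I)\ge e^{-\Lambda}$. Since $\Pr[J>2d]\le e^{-d/M^2}\le e^{-2\Lambda}$, we obtain
$$u_{2d}(t_I)\ge e^{-\Lambda}-e^{-2\Lambda}\ge e^{-2\Lambda}.$$

*Case 2: $d\ge\log m$ and $d/32<\Lambda\le d\log m$.* Let $h\ge1$ be the least power of two with $h\ge\Lambda/d$. Then $h\le\lambda$ and $hd\le32\Lambda$.

Keeping only the outcome $\delta_1=\dots=\delta_h=1$ in Proposition 3 gives $u_{j+1}(t)\ge2^{-h}u_j(t-s)$. We first use this bound $d$ times with 1 in place of $h$, which gives $u_d(t_d)\ge2^{-d}$.

For large $m$ we have $t_d\ge2\lambda$. The points $t'_i=(\sqrt{t_d}+i\sigma\sqrt h/2)^2$ satisfy $t'_i-t'_{i-1}\le\sigma\sqrt{ht'_i}$ and $t'_d\le hd^2\le m^3$. So $d$ further steps give
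$$u_{2d}(t'_d)\ge2^{-d-hd}\ge2^{-64\Lambda},\qquad\text{where }t'_d\ge\sigma^2\Lambda d/4.$$

In both cases (6) follows for a sufficiently large constant $A$. ∎

### 4.2 Network problems

**Theorem 4.** *Assume (H). For every weight family, OWA $\mathcal P$ is hard within $\Omega(\kappa^*(w))$ when $\mathcal P$ is shortest path, Steiner tree, assignment or minimum $s$-$t$ cut. This holds for both costs and regrets.*

*Proof.* By (H) and Theorem 1, there is $\alpha\in(0,1)$ such that yes- and no-instances cannot be distinguished in randomized time $2^{O(m^\alpha)}$. Given $c$ and a formula with $m$ clauses, put $L=\lceil m^{\alpha/c}\rceil$ and $K=2^L$. Choose a large scale $k$ with $\kappa_k=\kappa^*$, and let
$$d=\Big\lfloor\frac{\log k}{A\log m}\Big\rfloor.$$
For large $m$, we have $\log m\le d\le m$, $\log k\le2Ad\log m$ and $d\ge\alpha d_k/(4Ac)$.

Proposition 2 gives at most $k$ scenarios. Repeat them equally often so that their number lies in $[k/2,k]$. Add zero scenarios to reach $K$. Every scenario has optimal value 0, so costs and regrets coincide. For a yes-instance, the optimum is at most $W(k)$.

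For a no-instance, let $v$ be the cost vector of any path. Fix $l\in[K]$, and put
$$x=\frac k{ld_k},\qquad\Lambda=\max\Big\{1,\frac{\log x}{2A}\Big\}\le d\log m.$$
By (3) and (6),
$$S_l(v)\ge\min\{l\Lambda d/A,\ k2^{-A\Lambda-1}\}.$$
Here $\Lambda\ge(3+\log^+x)/(5A)$ and $k2^{-A\Lambda}\ge2^{-A}ld_k\min\{x,\sqrt x\}$. Moreover, $\min\{2x,3+\log^+x\}\le5\min\{x,\sqrt x\}$. By (4), there is $\gamma>0$, depending only on $\alpha$ and $c$, such that
$$S_l(v)\ge\gamma\,d_k\sum_{j\ge0}\min\Big\{l,\frac k{2^jd_k}\Big\}.$$
Now (2) yields $\mathrm{OWA}_w(v)\ge\gamma\kappa_kW(k)$.

By Markov's inequality, an algorithm with ratio $\gamma\kappa^*/4$ would distinguish the two cases. Since $N=K^{O(1)}$, it would run in time $2^{O(m^\alpha)}$, a contradiction.

The network has the same simple source-to-sink paths when it is made undirected. This covers undirected paths and Steiner trees with two terminals.

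For assignment, take a left copy of every vertex except the sink and a right copy of every vertex except the source. Turn each arc into an edge, and join the two copies of each vertex at zero cost. Since the network is acyclic, perfect matchings correspond to paths.

For cuts, interchange series and parallel composition. The minimal cuts of the resulting network consist of the same sets of words as the paths of $G_{2d}$. ∎

The cut instances also show that passing from costs to regrets can lose more than a constant factor.

**Corollary 1.** *For minimum vertex cover in bipartite graphs, the OWA of costs is approximable within 2 in polynomial time. Under (H), for every weight family, the OWA of regrets is hard within $\Omega(\kappa^*(w))$.*

*Proof.* For costs, solve the convex relaxation and take the vertices of value at least $1/2$. This at most doubles the cost under each scenario.

For regrets, take the cut instance, directed from source to sink, and let $M$ be its number of arcs. For each vertex $v$, create an edge $v^+v^-$ of weight $M$. For each arc $(u,v)$, create an edge $u^+v^-$ whose weight under each scenario is the cost of that arc.

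A vertex costs the total weight of its incident edges. The minus copy of the source and the plus copy of the sink cost an additional $M$. Let $b_i$ be the total edge weight under scenario $i$. The excess of a cover over $b_i$ is then the weight of the edges covered twice, plus the additional charges.

A cover that contains an additionally charged vertex, or both copies of some vertex, has excess at least $M$ under every scenario. It is therefore no better than any cut.

The other covers correspond to the sets $R=\{v:v^+\text{ is chosen}\}$ that contain the source, omit the sink and have no entering arc. Their excess is the cost of the arcs leaving $R$. Every minimal cut arises in this way, by induction on the composition. In particular, $b$ is the vector of optimal values, and the gap is preserved. ∎

### 4.3 Matroidal problems

Here we use a partition system in the manner of Feige [8].

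**Theorem 5.** *Assume (H). For every weight family, OWA $\mathcal P$ is hard within $\Omega(\mu^*(w))$ for bases of partition matroids and for spanning trees. This holds for both costs and regrets.*

*Proof.* Given a 3SAT formula of size $m$, choose $K$ as in Theorem 4, with $\alpha<1$ taken from (H). Choose a large scale $k$ with $\mu_k\ge\mu^*/2$.

Apply Theorem 2 with a power of two $r$, to be fixed below. A base chooses one label for each vertex. Equivalently, it is a spanning tree of a path with parallel edges.

Embed the colors in a field $\mathbb F$ of characteristic 2 with $r\le|\mathbb F|\le r^{O(1)}$. Fix a map $\phi:\mathbb F\to[r]$ with fibers of equal size. A scenario is a hyperedge together with a polynomial $p$ of degree less than $r$. A label of the $j$-th vertex of this hyperedge costs 1 if its color $a$ satisfies $\phi(p(a))=j$. All other costs are 0.

The instance has size at most $m^{A'\log r}r^{A'r}$ for an integer constant $A'$. Let $r$ be the largest power of two with $r^{2A'r}\le k$. Since $k$ is large, $\log m=O((\log k)^{1/3})$. So the size is at most $k$ for large $m$. Repeat and pad the scenarios as before.

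If the formula is satisfiable, the optimum is at most $W(k)$. Otherwise, for every base and at least half of the hyperedges, the cost is binomial with parameters $r$ and $1/r$. For $1\le j\le r$, such a variable equals $j$ with probability at least $j^{-j}/e$. By (1) and concavity, every base has value at least
$$\frac1{4e}\sum_{j\le r}W(k/j^j).$$

The terms of this series are non-increasing, and $R=4A'r$ satisfies $R^R\ge k$. So the first $R$ terms sum to at most $4A'$ times the first $r$ terms, and the remaining terms sum to at most $w_1\le W(k)$. The gap is therefore $\Omega(\mu_k)$, and we conclude as in Theorem 4.

For regrets, give each vertex one extra label per scenario. This label is free under that scenario and prohibitively expensive under the others. All optimal values become 0, and the gap is unchanged. ∎

## 5 Approximation algorithms

### 5.1 A relaxation on a tree

For shortest path and assignment we may assume that $b=0$. Under each scenario, optimal dual potentials give nonnegative reduced costs whose sum over a solution is its regret. The difference between the optimal value and $b_i$ is nonnegative, and we place it on one new compulsory arc or edge. Undirected path instances are first bidirected.

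We may also assume that the optimum is positive. Otherwise, a solution can be found among the elements that are free under all scenarios.

As in [6], we guess the shape of a target cost vector $v^*\ne0$. Let $Y$ be the power of two with $Y/2<v^*_{(1)}\le Y$, and let $\mathcal Y=\{Y,Y/2,\dots,Y/2^L\}$. The *class* of scenario $i$ is the least $y\in\mathcal Y$ with $v_i^*\le y$.

Let $k_y$ be the number of scenarios of class at least $y$, rounded up to a power of two and capped at $K$.**Proposition 4.** *There are polynomially many candidates for $Y$ and $(k_y)$. The correct candidate satisfies*
$$\sum_{y\in\mathcal Y}yW(k_y)\le12\,\mathrm{OWA}_w(v^*).$$

*Proof.* The sequence $(k_y)$ is monotone, has length $L+1$, and has at most $L+1$ possible values. This gives $K^{O(1)}$ sequences. The number of candidates for $Y$ is polynomial in $N$.

For every class $y$ except the lowest, $W(k_y)\le2W(|\{i:v_i^*>y/2\}|)$. Applying (1) on the disjoint intervals $(y/4,y/2]$ bounds the sum over these classes by $8\,\mathrm{OWA}_w(v^*)$. The lowest class contributes at most $Y/K\le2w_1v^*_{(1)}\le2\,\mathrm{OWA}_w(v^*)$. ∎

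The algorithms try all candidates and return the best solution found. We analyze the correct candidate.

Consider a rooted tree in which each inner node $\nu$ carries a matroid on its children, with base polytope $Q_\nu$. Each leaf $\pi$ has costs $c_{i\pi}$, $i\in[K]$. A *realization* selects the root and, recursively, a base among the children of every selected inner node.

Given bounds $\beta^y_\nu$, we solve the following system in nonnegative variables:
$$\begin{aligned}
&x_{\rm root}=1,\qquad(x_{\nu'})_{\nu'\text{ child of }\nu}\in x_\nu Q_\nu&&\text{for all inner nodes }\nu,\\
&\textstyle\sum_yz^{iy}_\pi=c_{i\pi}x_\pi&&\text{for all }i\text{ and all leaves }\pi,\\
&\textstyle\sum_{\pi\text{ in the subtree of }\nu}z^{iy}_\pi\le\beta^y_\nu x_\nu&&\text{for all }i,y,\nu,\\
&\textstyle\sum_i\sum_\pi z^{iy}_\pi\le yk_y&&\text{for all }y.
\end{aligned}\tag{9}$$
The variables $z$ distribute the cost among the classes, so the class of a scenario need not be known.

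We round from the root downwards. At each selected inner node $\nu$, we apply Theorem 3 independently to the point $(x_{\nu'}/x_\nu)$. A node $\nu$ is then selected with probability $x_\nu$. Define
$$V_{iy}=\sum_{\pi\text{ selected}}z^{iy}_\pi/x_\pi,\qquad a_{iy}=\sum_\pi z^{iy}_\pi.$$
The selected leaves cost $\sum_yV_{iy}$ under scenario $i$.

**Proposition 5.** *If the bounds $\beta^y_\nu$ sum to at most $\tau/4$ along every root-to-leaf path, then $\mathbb E[e^{V_{iy}/\tau}-1]\le2a_{iy}/\tau$.*

*Proof.* We omit the indices $i$ and $y$. For a node with $x_\nu>0$, let $V_\nu$ be the contribution of its subtree, conditioned on $\nu$ being selected. Put $a_\nu=\mathbb EV_\nu\le\beta_\nu$ and $g_\nu=\mathbb E[e^{V_\nu/\tau}-1]$. Let $B_\nu$ be the largest sum of bounds on a path from $\nu$ to a leaf. We show by induction that
$$g_\nu\le(a_\nu/\tau)\,e^{2B_\nu/\tau}.$$
For a leaf, this follows from $e^X-1\le Xe^X$.

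For an inner node, expanding the product over the selected children and using Theorem 3 gives $g_\nu\le e^X-1$, where
$$X=\sum_{\nu'}\frac{x_{\nu'}}{x_\nu}\,g_{\nu'}\le\frac{a_\nu}\tau\,e^{2(B_\nu-\beta_\nu)/\tau}\le\frac{2\beta_\nu}\tau.$$
The inequality $e^X-1\le Xe^X$ completes the induction. At the root, $e^{2B_\nu/\tau}\le e^{1/2}\le2$. ∎

**Proposition 6.** *If a random vector $V\in\mathbb R_+^K$ satisfies $\sum_i\mathbb E[e^{V_i/\tau}-1]\le k/(2d_k)$, then*
$$\mathbb E\,\mathrm{OWA}_w(V)\le(\tau/d_k)\,\kappa_kW(k).$$

*Proof.* We use (1) and the concavity of $W$. The interval $[0,\tau]$ contributes at most $\tau W(\sum_i\mathbb EV_i/\tau)\le\tau W(k/d_k)$.

For $j\ge1$, the expected number of components above $j\tau$ is at most $k/(2d_k(e^j-1))\le k/(2^jd_k)$. So the interval $[j\tau,(j+1)\tau]$ contributes at most $\tau W(k/(2^jd_k))$. Summing over $j$ proves the claim. ∎

### 5.2 Application to shortest path, Steiner tree and assignment

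**Theorem 6.** *OWA $\mathcal P$ has a randomized $O(\kappa(w))$-approximation algorithm with running time $2^{O(\log^4N)}$ when $\mathcal P$ is shortest path or assignment and $b$ is any admissible vector. The same holds for Steiner tree with $b=0$.*

*Proof.* We first build a tree that describes walks in a digraph.

A *request* of depth $j$, where $0\le j\le\lfloor\log n\rfloor$, is a pair of vertices $(u,v)$. Its children are its *splittings*, of which exactly one is to be selected. A splitting is a sequence of at most $2L(L+2)+1$ consecutive items leading from $u$ to $v$, possibly empty if $u=v$. Each item is either an arc, which is a leaf, or a request of depth $j+1$. All items of a splitting are to be selected.

Requests without a splitting are deleted repeatedly, together with their parents. The children of the root are requests of depth 0, specified below. The tree has size $N^{O(L^2\log n)}$.

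Put $\beta^y_\nu=y$ at the root and at the leaves. At requests of depth $j$ and at their splittings, put
$$\beta^y_\nu=y\min\{1,k_y/L^j\}.$$
Along a root-to-leaf path, these bounds sum to at most $2y+2y(d_{k_y}+2)\le8yd_{k_y}$. So Proposition 5 applies with $\tau_y=32yd_{k_y}$.

*Feasibility.* Suppose that a base at the root is realized by walks with at most $n$ arcs each and with total cost vector $v^*$. We show that (9) is feasible.

Consider $L+2$ additive measures on a walk: its number of arcs and, for each $y$, its total cost under the scenarios of class $y$. For each nonzero measure, mark the arcs at which the running sum first reaches $1/L,2/L,\dots,1$ times the total. The marked arcs and the maximal unmarked segments form a splitting. Each segment carries at most a fraction $1/L$ of every measure. Recurse on the segments. The recursion ends by depth $\lfloor\log n\rfloor$.

Under a scenario of class $y$, a segment of depth $j$ costs at most $\min\{y,yk_y/L^j\}$. Let $x$ be the indicator of this realization. Put $z^{iy}_\pi=c_{i\pi}x_\pi$ if $y$ is the class of $i$, and $z^{iy}_\pi=0$ otherwise. This satisfies (9).

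*Shortest path and Steiner tree.* For shortest path, the root has a single child, the request from source to sink. The vector $v^*$ is the cost vector of an optimal path.

For Steiner tree, the root carries the graphic matroid of the complete graph on the terminals. Order the terminals along a depth-first traversal of an optimal tree. The tree paths between consecutive terminals realize a base and use each edge at most twice. Their total cost vector is $v^*$.

In both cases the rounded walks contain a feasible solution. Proposition 5 and the last constraint of (9) give
$$\sum_i\mathbb E[e^{V_{iy}/\tau_y}-1]\le\frac{k_y}{2d_{k_y}}\qquad\text{for all }y.\tag{10}$$
By subadditivity and Propositions 6 and 4, the expected objective value is at most
$$32\,\kappa(w)\sum_yyW(k_y)\le384\,\kappa(w)\,\mathrm{OWA}_w(v^*).\tag{11}$$

*Assignment.* Let $v^*$ be the cost vector of an optimal perfect matching $M^*$. We run a random process on perfect matchings until (10) holds.

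For the current matching $M$, form a digraph whose vertices are the edges of $M$. Each edge of the bipartite graph becomes an arc. It leads from the edge of $M$ covering its left end to the edge of $M$ covering its right end. A simple directed cycle, possibly a loop, defines a new perfect matching: remove its vertices and insert its arcs. The arcs of $M^*$ form disjoint cycles that cover all vertices.

Let the root select all requests $(e,e)$ with $e\in M$. For each $e\in M$, add to (9) the constraint that $\sum_\pi x_\pi=1$, where $\pi$ ranges over the leaves whose arc has tail $e$. The system remains feasible, as we can assign each cycle of $M^*$ to one of its vertices.

Round the solution and decompose the selected closed walks into simple cycles. Let $H=2^{O(\log^4N)}$ bound the number of leaves for every $M$. One step of the process applies at most one of these cycles, each with probability $1/H$.

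For the analysis, each edge of $M$ carries a distribution of its costs among the classes. An edge inserted through a leaf $\pi$ carries the amounts $z^{iy}_\pi/x_\pi$. Fix $i$ and $y$, and write $\tau=\tau_y$. Let $V$ be the total amount on $M$, and put $\varphi=e^{V/\tau}-1$.

Suppose that a cycle removes the amount $R\le V$ and inserts the amount $I$. By the concavity of $1-e^{-R/\tau}$ in $R$, it changes $\varphi$ by at most
$$(\varphi+1)(e^{I/\tau}-1)-\frac RV\,\varphi,$$
where the last term is 0 if $V=0$.

Each edge of $M$ lies on exactly one cycle in expectation. So the expected sum of the amounts $R$ is $V$. The function $e^{I/\tau}-1$ is superadditive. By Proposition 5, its sum over the cycles has expectation at most $2a_{iy}/\tau$, which is at most $1/2$ because $a_{iy}\le y$. The expected change of $\varphi$ is therefore at most $(2a_{iy}/\tau-\varphi/2)/H$.

Let $\Phi_y$ be the sum of $\varphi$ over $i$. After one step,
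$$\mathbb E\,\Phi_y'\le\Big(1-\frac1{2H}\Big)\Phi_y+\frac{k_y}{16Hd_{k_y}}.$$
Start from a matching that minimizes the sum of all scenario costs, and assign its costs to class $Y$. Then $V\le KY$, so $\Phi_y\le Ke^K$ for every $y$. After $6HK$ steps,
$$\mathbb E\,\Phi_y\le Ke^{-2K}+\frac{k_y}{8d_{k_y}}\le\frac{k_y}{2d_{k_y}},$$
where we used $d_k\le k$. This is (10) for the final matching, and (11) follows. ∎

### 5.3 Application to matroidal problems

**Theorem 7.** *For bases of a matroid given by an independence oracle, OWA $\mathcal P$ with $b=0$ has a randomized polynomial-time $O(\mu(w))$-approximation algorithm.*

*Proof.* Let the root carry the matroid, with its elements as leaves, and put all $\beta^y_\nu=y$. An optimal base shows that (9) is feasible. The system can be solved in polynomial time by separation over the base polytope.

Each leaf contributes at most $y$ to $V_{iy}$, and $a_{iy}\le y$. For an integer $j\ge2$, Theorem 3 and convexity give
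$$\mathbb E[j^{V_{iy}/y}-1]\le e^{(j-1)a_{iy}/y}-1\le\frac{a_{iy}}y\,e^{j-1}.$$
By Markov's inequality,
$$\sum_i\Pr[V_{iy}>3jy]\le\frac{k_ye^{j-1}}{j^{3j}-1}\le\frac{k_y}{j^j}.$$
As in Proposition 6, class $y$ contributes at most
$$6yW(k_y)+3y\sum_{j\ge2}W(k_y/j^j)\le6\,\mu(w)\,yW(k_y).$$
Proposition 4 completes the proof. ∎

## 6 Particular weight distributions

Theorems 4–7 and inequality (5) give the following characterization.

**Corollary 2.** *Assume (H) and fix a weight family.*

1. *If $\kappa=O(\kappa^*)$, the best quasi-polynomial ratio is $\Theta(\kappa(w))$ for shortest path and assignment (costs or regrets) and for Steiner tree (costs).*
2. *If $\mu=O(\mu^*)$, the best polynomial or quasi-polynomial ratio for costs over matroid bases is $\Theta(\mu(w))$.*

*Each condition holds if the respective index exceeds a sufficiently large constant multiple of $(\log\log K)^5$.*

The first condition is automatic in the case singled out in [2].

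**Corollary 3.** *Let a weight family satisfy $w_1\ge K^{-1+\epsilon}$ for a constant $\epsilon\in(0,1]$ and all large $K$. Then $\kappa=\kappa^*\ge(\log K)^{\Omega(\epsilon)}$ for large $K$. Moreover, the problems of Theorem 4 are NP-hard to approximate within any constant factor.*

*Proof.* The function $h(t)=W(t)/t$ is non-increasing. Let $T$ be an integer with $2\le T\le K^{\epsilon/4}$. At the least power of $T$ that is at least $K^{\epsilon/4}$, we have $h\ge K^{-1+\epsilon/2}$. At the largest power of $T$ not exceeding $K$, we have $h\le K^{-1+\epsilon/4}$. These two powers are at most $\log K/\log T$ steps apart. Hence some integer $k\in[K^{\epsilon/4},K]$ satisfies
$$T\,W(k/T)\ge T^{\epsilon/4}\,W(k).\tag{12}$$

For $T=\lfloor\epsilon d_K/8\rfloor$, this $k$ is large and $d_k\ge T$. So $\kappa^*\ge T^{\epsilon/4}$, and (5) gives the first claim.

For the second claim, fix a constant $T\ge32$. Take $d=AT$ and $K=m^{\lceil4Ad/\epsilon\rceil}$, and choose $k$ as in (12). Then $k\ge m^{Ad}$, and the reduction of Theorem 4 with these parameters is polynomial.

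A yes-instance has value at most $W(k)$. For a no-instance, (3) and (6) with $\Lambda=1$ give $S_l(v)\ge2^{-A-1}T\min\{l,k/T\}$. By (2) and (12), the gap is at least $2^{-A-1}T^{\epsilon/4}$, which can be made arbitrarily large. ∎

Table 1 lists three families, with $D=d_K=\Theta(\log K/\log\log K)$.

**Table 1.** Orders of the indices. Under (H), all entries are tight in the sense of Corollary 2.

| Criterion | $\kappa(w)$ | $\mu(w)$ |
|---|---|---|
| Average of the $K/x$ largest values, $x\ge4$ | $\min\{x,\ D\log(2+x/D)\}$ | $\log x/\log\log x$ |
| $W(k)=(k/K)^{1/p}$, fixed $p>1$ | $D^{1-1/p}$ | $1$ |
| $\frac xK\cdot$ maximum $+\,(1-\frac xK)\cdot$ average, $x$ a large scale | $\log^2x/\log\log K$ | $\log x/\log\log x$ |

For the first row, put $x=w_1K$. Every weight vector satisfies $W(\theta k)\le\min\{1,\theta x\}W(k)$ for $0\le\theta\le1$. Hence
$$\kappa\le\sum_{j\ge0}\min\{D,x2^{-j}\},\qquad\mu\le\sum_{j\ge1}\min\{1,x/j^j\}.$$
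The weights of this row attain both bounds at $k=K$. They therefore have the largest indices among all weights with the same $w_1$.

For the second row, $W(t)\le(t/K)^{1/p}$ gives $\kappa_k=O(d_k^{1-1/p})$ and $\mu_k=O(1)$. The term $j=0$ of $\kappa_K$ gives the matching lower bound.

For the third row, $W(t)=\frac xK\min\{t,1\}+(1-\frac xK)\frac tK$. Substitution gives, for $k\ge4$,
$$\kappa_k=\Theta\big(1+\min\{1,x/k\}\,d_k\log k\big),\qquad\mu_k=\Theta\big(1+\min\{1,x/k\}\log k/\log\log k\big).$$
Up to a constant factor, both are largest at $k=x$.

The first row with $x=\sqrt K$ and the second row with $p=2$ both have $w_1=1/\sqrt K$. For network problems, their best ratios are $\Theta(\log^2K/\log\log K)$ and $\Theta(\sqrt{\log K/\log\log K})$. For matroids, they are $\Theta(\log K/\log\log K)$ and $\Theta(1)$. The third row shows why the depth $d_k$ must depend on the scale: replacing it by $D$ would overestimate the ratio whenever $x=K^{o(1)}$.

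## 7 Conclusions

We have bounded the approximability of OWA optimization from both sides in terms of the whole weight vector. Under (H), the bounds agree up to constant factors whenever the index is attained at a large scale. For network problems, this includes all non-increasing weights with $w_1=\Theta(1/\sqrt K)$.

Some questions remain open. If only small scales attain the index, the bounds can differ by a power of $\log\log K$. The network algorithms are quasi-polynomial, and we do not show that their ratios can be reached in polynomial time. For minimum $s$-$t$ cut, and for regrets over matroid bases and Steiner trees, this paper proves lower bounds only.
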